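# Information capacity reaches the Gardner bound in sparsely coded McCulloch–Pitts networks without self-couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palm and Sommer found that, for two Hebbian rules, excluding spurious fixed points costs half the capacity of a sparsely coded recurrent memory. We show that this cost can be avoided altogether. We consider $n$ neurons with real, not necessarily symmetric weights and no self-couplings. The memory states have independent bits and mean activity $k$, where $(\ln n)^{60}\le k=n^{o(1)}$. For every load below $1/(2\ln 2)$ bits per synapse, a non-local rule based on linear programming yields, with probability tending to one, a network whose fixed points among all $2^n$ states are exactly the memory states and one predetermined reject state. Random sequential updating ends in one of them from every initial state. Above this load no network of this type can even stabilize all the memory states. The optimal information capacity therefore equals the optimal pattern capacity.

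## 1. Introduction

How much can a recurrent network store if it only has to keep the learned patterns stable? How much can it store if it also has to reject everything else? For sparse patterns, Gardner's calculation [2] answers the first question with $1/(2\ln2)$ bits per synapse, a value which Hebbian learning attains [3]. Palm and Sommer [1] introduced the information capacity to answer the second. For the Hebb rule and for the clipped Hebb rule they obtained exactly half the pattern capacity.

This leaves open whether the factor one half belongs to those rules or to recurrent networks as such. We prove that, in the model specified below, nothing need be lost.

The idea is to let the silent neurons do the rejecting. Each neuron adjusts its weights so that its threshold becomes as low as the $M$ memory states allow. About $n$ of them then lie just below threshold. By a leave-one-out argument, the neuron fires on an unknown state with probability about $n/M$. At every load below the Gardner bound, this rate is large enough to outweigh the number of candidate states. The main work is to pass from one random unknown state to all states at once, including those that the Hebb matrix favours.

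Section 2 defines the capacities and states the results. Section 3 gives the learning rule and analyses one neuron. Section 4 proves the theorems, using three estimates from appendix 1. Earlier work is discussed in section 5.

### 1.1. The model

We identify a state $y\in\{0,1\}^n$ with its set of active neurons and write $w\cdot y=\sum_iw_iy_i$. A *network* has real weights $c_{ij}$ with $c_{jj}=0$, and real thresholds $\Theta_j$. An update of neuron $j$ sets $y_j=1$ if

$$\varphi_j(y):=\sum_i c_{ij}y_i-\Theta_j\ge0 \tag{1.1}$$

and $y_j=0$ otherwise. The set of fixed points in the whole cube $\{0,1\}^n$ is denoted by $\mathcal F$.

The set $\mathcal S$ consists of $M$ random memory states. All their bits are independent and equal to one with probability $p=k/n$. Throughout, $b>0$ is a constant, $k$ is an integer, and

$$\ell:=\ln n,\qquad \ell^{60}\le k=n^{o(1)},\qquad M=\lfloor bn^2/(k\ell)\rfloor . \tag{1.2}$$

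## 2. Capacities and main results

The memory states contain $b/\ln2+o(1)$ bits per synapse. The *optimal pattern capacity* $P^*$ is the supremum of the values $b/\ln 2$ for which some learning rule achieves the embedding condition $\mathcal S\subseteq\mathcal F$ with probability tending to one. For the *optimal information capacity* $C^*$ we add the criterion of [1]: recovering $\mathcal S$ from $\mathcal F$ may require only $o(n^2)$ bits of correction information.

**Theorem 1.** *Assume (1.2) with $b<1/2$. There are a state $A$ of activity $(1/2+o(1))n$, independent of $\mathcal S$, and a randomized learning rule consisting of one linear program per neuron, such that the following hold with probability tending to one.*

*(i) $\mathcal F=\mathcal S\cup\{A\}$.*

*(ii) From every initial state, sequential updating of independently and uniformly chosen neurons reaches $\mathcal F$ with probability one.*

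*(iii) One parallel step maps every state within Hamming distance $k^{1/6}/(4\ell)$ of a memory state to that memory state.*

*(iv) There is $\delta=\delta(b)>0$ such that, after all thresholds are raised by a suitable common amount, every $x\in\mathcal S$ has the following property. If $\lfloor\delta k\rfloor$ randomly chosen ones of $x$ are moved to randomly chosen zero positions, one parallel step restores $x$ with probability at least $1-1/n$.*

**Theorem 2.** *Assume (1.2) with $b>1/2$. With probability tending to one, no network without self-couplings satisfies $\mathcal S\subseteq\mathcal F$.*

Under (i) no correction information is needed. Hence, in the range (1.2),

$$C^*=P^*=\frac1{2\ln2}. \tag{2.1}$$

## 3. Explicit learning rule and rejection probability

### 3.1. Conventions

A probability is *negligible* if it is $O(n^{-r})$ for every fixed $r$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. All estimates are for large $n$ and are uniform in the states concerned. We use the inequalities of Hoeffding and Bernstein also for sampling without replacement [4].

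We prove theorem 1 w.o.p. when the number of memory states is Poisson with mean $M$. This suffices, because that number equals $M$ with probability at least $1/n$. For an independent random pattern $X$, the Mecke formula [5] gives

$$\mathbb E\sum_{x\in\mathcal S}f(x,\mathcal S-x)=M\,\mathbb Ef(X,\mathcal S). \tag{3.1}$$

Fix $\rho\in(\sqrt{2b},1)$ and $\gamma\in(0,1/10)$ with $1+4\gamma\le\rho/\sqrt{2b}$. Put

$$\sigma=\sqrt{1-\rho^2},\quad \eta=\frac{\sigma^4}{1000},\quad \tau=\sqrt{2k\ell},\quad \varepsilon=\ell^{-2},\quad \kappa_0=k^{1/6},\quad\kappa_1=k^{1/6}\ell^4 .$$

Divide the neurons into $2\lfloor k^{2/3}/2\rfloor$ *groups* whose sizes differ by at most one. Let $A$ be the union of half the groups and $B$ the union of the others. Put $s_j=1$ on $A$ and $s_j=-1$ on $B$. Choose one group $G_1\subset A$, and put $\kappa(j)=\kappa_0$ on $G_1$ and $\kappa(j)=\kappa_1$ elsewhere.

A state $x$ is *typical* if

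$$\big||x|-k\big|\le\ell\sqrt k\qquad\text{and}\qquad\big||x\cap G|-p|G|\big|\le\ell k^{1/6}\ \text{ for every group }G .$$

W.o.p. all memory states are typical and any two share at most $\ell$ neurons.

### 3.2. The rule

Consider a neuron $j$; we often omit its index. Let $\Omega$ be the set of neurons outside its group, and $N=|\Omega|$. Let $\Pi$ be the family of memory states restricted to $\Omega$. It splits into $\Pi^+$, where $j$ is active, and $\Pi^-$, where $j$ is silent.

Take a standard Gaussian vector $g\in\mathbb R^\Omega$ and form the noisy Hebb vector

$$a^\circ=\rho h+\sigma g,\qquad h_i=(Mp^2)^{-1/2}\sum_{x\in\Pi^+}(x_i-p).$$

Shift and rescale $a^\circ$ to a vector $a$ with $\sum a_i=0$ and $\sum a_i^2=N$. Given $|\Pi^+|$, the coordinates of $a^\circ$ are independent. By Bernstein's inequality, w.o.p. the shift is $O(n^{-1/3})$, the scale factor is $1+o(1)$, and $\max|a_i|\le\ell-2$. Also, w.o.p.,

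$$\sum_{i\in x}a_i^2\le2|x| \tag{3.2}$$

for all $x\in\Pi$, and for any given $x$ with $|x|\sim k$. For $x\in\Pi^+$ this follows after removing $x$ from $h$, which changes each $h_i$ by $o(1)$.

To break ties, draw independent uniform variables $\omega_i\in[0,n^{-3}]$ for $i\in\Omega$ and $\zeta_x\in[0,\varepsilon/2]$ for $x\subseteq\Omega$. The *private randomness* $(g,\omega,\zeta)$ is independent between neurons. The neuron minimizes $\theta+\omega\cdot v$ over $(v,\theta)\in\mathbb R^\Omega\times\mathbb R$ subject to

$$|v_i-a_i|\le1,\qquad\sum v_i=0,\qquad a\cdot v=N,\qquad\theta\ge0, \tag{3.3}$$

$$v\cdot x\ge(1+\gamma)\tau\qquad(x\in\Pi^+), \tag{3.4}$$

$$v\cdot x+s_j\varepsilon(|x|-pN)\le\theta+\zeta_x\qquad(x\in\Pi^-). \tag{3.5}$$

If $\max|a_i|>\ell-2$, or if (3.3) and (3.4) are infeasible, the neuron *fails* and takes $v=0$, $\theta=0$. Otherwise the optimum exists. It is almost surely unique for any set of constraints of type (3.5), because the objective is almost surely non-constant on every edge of the feasible polyhedron.

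Extend $v_j$ by zero on the group of $j$. The network is defined by

$$\varphi_j(y)=v_j\cdot y+s_j\varepsilon\big(|y\setminus\{j\}|-k\big)-\theta_j-\kappa(j). \tag{3.6}$$

It has $c_{jj}=0$ and $|c_{ij}|\le\ell$.

### 3.3. A single neuron

A pattern $z\subseteq\Omega$ is *regular* if $||z|-k|\le3k/\ell^2$. The *pool* of the neuron is the set of patterns $z$ with $a\cdot z\ge(1-\eta)\tau$. A member of $\Pi^-$ is *tight* if (3.5) is an equality at the optimum. For a state on all $n$ neurons, these words refer to its restriction to $\Omega$. For a typical state, the second term in (3.5) has modulus at most $2\sqrt k/\ell$.

Let $\Psi$ be the upper tail of the standard normal law. We use the following case of the $\epsilon$-net theorem [6]: w.o.p. every half-space $H$ that contains no member of $\Pi^-$ satisfies

$$\Pr[X\in H]\le n\ell^2/M=n^{-1+o(1)}. \tag{3.7}$$

**Proposition 1.** *(a) W.o.p. the neuron does not fail, $\theta=(1+o(1))\tau$, $\|v-a\|^2=o(N)$, and all tight patterns lie in the pool.*

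*(b) For regular $z$ and $|\Delta|\le3\sqrt k/\ell$,*
$$\Pr[z\text{ is in the pool},\ v\cdot z\ge\theta+\Delta]\ge(1-o(1))\,n/M .$$

*(c) For regular $x,y$ with $|x\triangle y|\ge(1-o(1))k/\ell$,*
$$\Pr[y\text{ is in the pool},\ v\cdot y\ge\theta+\kappa_1,\ v\cdot x\le\theta-2\sqrt k/\ell]\ge0.22\,n/M .$$

*Proof.* By proposition 6 (appendix 1), w.o.p. the neuron does not fail and $\theta\le(1+o(1))\tau$. Put
$$\nu^2=\|v\|^2/N=1+\|v-a\|^2/N\in[1,2],\qquad t_*=\theta/(\nu\sqrt k).$$
For fixed $(v,\theta)$ and a uniformly random set $z$ of any regular size, proposition 5 gives

$$\Pr\nolimits_z[v\cdot z\ge\theta+\Delta]=(1+o(1))\Psi(t_*)\qquad(|\Delta|\le3\sqrt k/\ell). \tag{3.8}$$

The half-space $\{x:v\cdot x+s_j\varepsilon(|x|-pN)>\theta+\varepsilon\}$ misses $\Pi^-$. Thus (3.7) and (3.8) imply $t_*\ge(1-o(1))\sqrt{2\ell}$. It follows that w.o.p. $\theta=(1+o(1))\tau$ and $\nu=1+o(1)$. Let $q_0$ be the expectation of $\Psi(t_*)$ on this event.

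The law of $(a,v,\theta)$ is invariant under permutations of $\Omega$. We may therefore treat a fixed regular $z$ as random, and obtain $\Pr[v\cdot z\ge\theta+\Delta]=(1+o(1))q_0$. The vector $v-a$ has sum zero, entries bounded by one and mean square $o(1)$. By Bernstein's inequality, $|(v-a)\cdot z|\le\eta\tau/2$ w.o.p. So, up to a negligible event, $v\cdot z\ge\theta+\Delta$ forces $z$ into the pool.

We now count tight patterns. The optimum is a vertex, so at least $N+1$ constraints hold with equality. At most $\|v-a\|^2+3=o(N)$ of them belong to (3.3), and at most $|\Pi^+|=O(n/\ell)$ to (3.4). Hence w.o.p. at least $(1-o(1))n$ patterns are tight.

Since the $\zeta_x$ are independent and continuous, the normal of a tight constraint (3.5) is almost surely outside the span of the normals of the other constraints holding with equality. There is thus a line through the optimum along which only this equality changes. The objective increases strictly in the feasible direction, so it decreases in the other. Consequently each tight pattern violates the optimum computed without it.

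By (3.1), an independent random pattern violates the optimum with probability at least $(1-o(1))n/M$. With (3.8) this gives $q_0\ge(1-o(1))n/M$, and (b) follows. The probability that such a pattern violates the optimum while lying outside the pool is negligible. A second use of (3.1) therefore completes (a).

For (c), note that
$$\|x+y\|^2=2|x|+2|y|-|x\triangle y|\le4k\Big(1-\frac{1-o(1)}{4\ell}\Big).$$
By proposition 5, the event $v\cdot(x+y)\ge2\theta-2\sqrt k/\ell$ corresponds to a normal deviation $t$ with $t^2\ge t_*^2+1/2-o(1)$. Its probability is at most $(e^{-1/4}+o(1))q_0$. Remove it from the event in (b) for $z=y$ and $\Delta=\kappa_1$, and use $1-e^{-1/4}>0.22$. □

From (3.4)–(3.6), w.o.p. every $x\in\mathcal S$ satisfies

$$\varphi_j(x)\ge\gamma\tau/2\quad(j\in x),\qquad\varphi_j(x)\le-\kappa(j)/2\quad(j\notin x). \tag{3.9}$$

More precisely, for $j\notin x$ in the group $G$,

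$$\varphi_j(x)\le\zeta_x+s_j\varepsilon\big(|x\cap G|-p|G|\big)-\kappa(j). \tag{3.10}$$

Equality holds if $x$ is tight for $j$, and then $\varphi_j(x)\ge-2\kappa(j)$.

## 4. Calculation of the optimal capacities

An *alarm* for a state $y$ is a neuron $j\notin y$ with $\varphi_j(y)\ge0$. A state with an alarm is not a fixed point.

### 4.1. From one neuron to the network

Fix a state $z$, called the *probe*. For a given neuron, let $\mathcal X(z)$ be the set of regular patterns at distance at least $k/20$ from $z\cap\Omega$. The *reduced program* keeps a constraint (3.5) only if its pattern lies both in the pool and in $\mathcal X(z)$.

Dropping constraints that are not tight does not change an optimum. So, on the event of proposition 1(a), the reduced and the full optimum coincide whenever $\Pi^-\subseteq\mathcal X(z)$. For a fixed regular probe this holds w.o.p. Proposition 1 therefore applies to the reduced optimum as well.

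**Proposition 2.** *Let $J$ be a set of neurons that contains at least half of each group it meets, and let $z$ be regular for all $j\in J$. For $j\in J$, let $E_j$ be an event determined by the private randomness, $\Pi^+$ and the patterns kept in the reduced program, by a rule common to the neurons of a group. Suppose that $E_j$ implies that $z$ is in the pool of $j$, and that $\Pr[E_j]\ge q\ge1/n$. Then the number $Y$ of events $E_j$ that occur satisfies*

$$\Pr[Y=0]\le e^{-(1-o(1))q|J|}+ne^{-k^2},\qquad\Pr[Y\le q|J|/2]\le e^{-q|J|/10}+ne^{-k^2}.$$

*Proof.* Consider one neuron and restrict $z$ to $\Omega$. The event $K=\{g\cdot z\ge\sigma\tau/2\}$ has probability $\pi=n^{-\sigma^2/4+o(1)}$. If $z$ is in the pool and $K$ does not occur, then, up to a negligible event,
$$\rho\,h\cdot z\ge(1-\eta-\sigma^2/2-o(1))\tau .$$
Since $(1-\eta-\sigma^2/2)^2/\rho^2>1+\sigma^4/5$, Bernstein's inequality bounds the probability of this by $o(1/n)$. Hence $\Pr[E_j\cap K]\ge(1-o(1))q$.

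By proposition 5, $z$ is in the pool with probability at most $n^{-1+2\eta+o(1)}$. For $x\in\mathcal X(z)$ we have $\|x+z\|^2\le4k(79/80+o(1))$. Applying proposition 5 to $a\cdot(x+z)$ shows that $x$ and $z$ are both in the pool with probability at most $n^{-1.01}$.

We apply proposition 7 with the private randomness conditioned on $K$. Let $\mathcal A$ be the event that $z$ is in the pool. Let $\mathcal R$ be the part of the pool in $\mathcal X(z)$ if $\mathcal A$ occurs, and the empty set otherwise. The three estimates above, divided by $\pi$, verify the hypotheses with $c=\sigma^2/200$. Thus $\Pr[E_j\cap K\mid\Pi]\ge(1-o(1))q$, except with probability $e^{-k^2}$.

The neurons of a group $G$ share $\Pi$, and their splittings of $\Pi$ are independent. Given $\Pi$, the variables $\Pr[E_j\cap K_j\mid\mathcal S]/\pi$ for $j\in J\cap G$ are therefore independent and lie in $[0,1]$. Outside the exceptional event, their sum has mean at least $(1-o(1))q|J\cap G|/\pi\ge n^{\sigma^2/5}$. Apply Chernoff's bound with relative deviation $1/\ell$, and sum over the groups. This gives
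$$\sum_{j\in J}\Pr[E_j\mid\mathcal S]\ge(1-o(1))q|J|$$
except with probability $ne^{-k^2}$. Given $\mathcal S$, the events $E_j$ are independent, and both bounds follow. □

### 4.2. States with nearly the stored activity

The *band* is the set of states with $||y|-k|\le k/\ell^2$. Put
$$d_0=4\kappa_0\ell^2,\qquad d_1=4\kappa_1\ell^2,\qquad d_2=4\kappa_1^2 .$$

**Proposition 3.** *W.o.p. the following hold.*

*(a) Every state in the band at distance more than $k/\ell$ from all memory states has an alarm.*

*(b) Let $x\in\mathcal S$ and $d=|x\triangle y|\le k/\ell$. If $d\ge d_2$, or if $y\supseteq x$ and $d\ge d_0$, then $y$ has an alarm.*

*(c) Every memory state is tight for more than $d_0$ neurons of $G_1$.*

*Proof.* (a) Fix $y$ in the band and use it as the probe. Let $J$ consist of the neurons $j\notin y$ with $s_j(|y|-k)\ge0$ whose group contains at most $k/\ell^2$ elements of $y$. The last condition excludes at most $2\ell^2$ groups, so $|J|\ge(1/2-o(1))n$.

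Let $E_j$ say that $y$ is in the pool and that the reduced optimum has $v\cdot y\ge\theta+\kappa_1$. By propositions 1(b) and 2, the probability that no $E_j$ occurs is at most

$$\exp\Big[-(1-o(1))\frac{n^2}{2M}\Big]+ne^{-k^2}=\exp\Big[-(1-o(1))\frac{k\ell}{2b}\Big]. \tag{4.1}$$

The band has $\exp[(1+o(1))k\ell]$ states and $b<1/2$. So w.o.p. some $E_j$ occurs for every $y$. If $y$ is at distance more than $k/10$ from all memory states, then $\Pi^-\subseteq\mathcal X(y)$. The reduced optimum is then the true one, and $j$ is an alarm by (3.6).

Next consider a memory state $x$ with $k/\ell<|x\triangle y|\le k/10$. By (3.1), at the cost of a factor $M$, we may fix a typical $x$ and add it to an independent Poisson sample. Reduced programs now refer to the sample without $x$. We use the same device in (b) and (c).

Remove the neurons of $x$ from $J$, and add to $E_j$ the condition $v\cdot x\le\theta-2\sqrt k/\ell$. By propositions 1(c) and 2, the probability that no $E_j$ occurs is at most $e^{-k\ell/5}$. There are at most $2e^{k\ell/10}$ choices of $y$, so the union bound succeeds. Because memory states overlap in at most $\ell$ neurons, all those other than $x$ lie in $\mathcal X(y)$. On $E_j$ the reduced optimum also satisfies the constraint of $x$. It is therefore the true optimum, and $j$ is an alarm.

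(c) Use $x$ as the probe. For $j\notin x$, let $V_j$ be the event that the neuron does not fail, $x$ is in the pool and satisfies (3.2), and the reduced optimum violates the constraint of $x$ but has $v\cdot x\le1.5\tau$. By propositions 1(a) and 5, the last condition fails with probability at most $n^{-2}$. So proposition 1(b) gives $\Pr[V_j]\ge(1-o(1))n/M$.

From now on $v$ denotes the optimum of the reduced program after the constraint of $x$ is added. As in (a), this is the true optimum. On $V_j$ the pattern $x$ is tight, since otherwise its constraint could be dropped. Proposition 2 with $J=G_1\setminus x$ yields w.o.p. at least $k^{1/3}\ell/2>d_0$ such neurons.

(b) Keep the setting of (c). On $V_j$ the old optimum becomes feasible when $\theta$ is raised to $1.6\tau$, so $v\cdot x\le2\tau$. By (3.2) and (3.3), the mean square of $v$ on $x\cap\Omega$ is at most 6.

Put $D_+=(y\setminus x)\cap\Omega$ and $D_-=(x\setminus y)\cap\Omega$. For $j\notin x\cup y$, on $V_j$,
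$$\varphi_j(y)\ge Z-2\kappa(j),\qquad Z:=v\cdot D_+-v\cdot D_-+s_j\varepsilon(|y|-|x|).$$
We take $E_j=V_j\cap\{Z\ge2\kappa(j)\}$.

Conditionally on $V_j$, the law of $v$ is invariant under the permutations of $\Omega$ that preserve $x\cap\Omega$. So $D_+$ and $D_-$ may be treated as independent uniform subsets of $\Omega\setminus x$ and $x\cap\Omega$ of the given sizes. The second moment of $v\cdot D_+$ is at most $3d$. The variable $v\cdot D_-$ has variance at most $6d$, and mean at most $3\sqrt d$ because $d\le k/\ell$. By Chebyshev's inequality, each of

$$v\cdot D_+\ge-4\sqrt d,\qquad v\cdot D_-\le7\sqrt d \tag{4.2}$$

has probability at least $1/2$. There are three cases.

*Case 1: $d\ge d_2$.* Let $J$ consist of the $j\notin x\cup y$ with $s_j(|y|-|x|)\ge0$ whose group contains at most $d/12$ elements of $x\triangle y$. If $|y\setminus x|\ge d/3$, then $|D_+|\ge d/4$. A uniform subset of $\Omega$ of size $|D_+|$ misses $x$ with probability $1-o(1)$. So proposition 5 gives $v\cdot D_+\ge8\sqrt d$ with probability at least $\Psi(16)-o(1)$. If $|y\setminus x|<d/3$, the last term of $Z$ is at least $\varepsilon d/3\ge12\sqrt d$. In both situations, (4.2) gives $Z\ge\sqrt d\ge2\kappa_1$ with probability bounded away from zero.

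*Case 2: $y\supseteq x$ and $d_1\le d<d_2$.* Take $J=A\setminus y$. With probability at least $1/2$ we have $Z\ge\varepsilon d-4\sqrt d\ge\varepsilon d/2\ge2\kappa_1$.

*Case 3: $y\supseteq x$ and $d_0\le d<d_1$.* Take $J=G_1\setminus y$. In the same way, $Z\ge\varepsilon d/2\ge2\kappa_0$ with probability at least $1/2$.

In cases 1 and 2, $q|J|$ is at least a constant times $k\ell$, and there are at most $2e^k$ states $y$ for each $x$. In case 3, $q|J|$ is at least a constant times $k^{1/3}\ell$, and there are at most $2e^{d_1\ell}=\exp[o(k^{1/3})]$ states. Proposition 2 and a union bound finish the proof. □

### 4.3. States with any other activity

We say that $y$ *leads to* $y'$ if some finite sequence of single-neuron updates transforms $y$ into $y'$.

**Proposition 4.** *W.o.p. $A$ is a fixed point, every state with $|y|>k+k/\ell^2$ leads to $A$, and every state with $|y|<k-k/\ell^2$ has an alarm.*

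*Proof.* Fix $y$ with $|y|\le k$. For one neuron, let $\mathcal R$ be the set of regular patterns in the pool, and keep only the constraints (3.5) from $\mathcal R$. W.o.p. this changes the optimum of no neuron.

Let $E$ be the event $|v\cdot y|\le\ell^2\sqrt k$. It holds w.o.p., by permutation invariance and Hoeffding's inequality. Each pattern is in $\mathcal R$ with probability at most $n^{-1/2}$. Proposition 7, with $\mathcal A$ the sure event and $c=1/5$, gives $\Pr[E\mid\Pi]\ge1-2n^{-1/20}$ except with probability $e^{-k^2}$.

Given $\Pi$, the neurons of a group are independent. By Chernoff's bound and a union bound over $y$, w.o.p. at most $12n^{19/20}$ neurons violate $E$ for each such $y$. These neurons still have $|v_j\cdot y|\le k\ell$. So $\sum_j|v_j\cdot y|\le2n\ell^2\sqrt k$. Cutting an arbitrary state into pieces of size at most $k$, we obtain
$$\sum_j|v_j\cdot y|\le4n\ell^2y^*/\sqrt k\qquad\text{for all }y,\quad y^*:=\max(|y|,k).$$

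Hence $|v_j\cdot y|<y^*/(4\ell^4)$ for all but $n/\ell^4$ neurons. Outside the band, the activity term in (3.6) has modulus at least $y^*/(2\ell^4)$, while $\theta_j+\kappa(j)\le2\tau$. So $\varphi_j(y)$ has the sign of $s_j(|y|-k)$ for all but $n/\ell^4$ neurons. Below the band this gives an alarm in $B$.

Above the band, switch on neurons of $A$ as long as possible, and then switch off neurons of $B$ as long as possible. The resulting state satisfies $|y\triangle A|\le2n/\ell^4$. By permutation invariance and Hoeffding's inequality, w.o.p. $|v_j\cdot A|\le\ell^2\sqrt n$ for all $j$. Throughout this neighbourhood of $A$ we thus have $|v_j\cdot y|\le3n/\ell^3$, whereas the activity term has modulus at least $n/(3\ell^2)$. Every neuron is therefore updated to its value in $A$. □

### 4.4. The information capacity: proof of theorem 1

By (3.9) and $|c_{ij}|\le\ell$, the memory states are fixed points and (iii) holds.

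We show by downward induction on $|y|$ that every state leads to $\mathcal S\cup\{A\}$. States above the band do so by proposition 4. A state with an alarm leads to a larger state. Any remaining $y$ is, by propositions 3 and 4, at distance $d<d_2$ from a memory state $x$. Since $d_2\ell<\gamma\tau/2$, each neuron of $x\setminus y$ would be an alarm. So $y=x\cup D$ with $D$ disjoint from $x$, and $|D|<d_0$ by proposition 3(b).

Since $d_0\ell<\kappa_1/2$, (3.9) allows us to switch off all of $D\setminus G_1$. Then switch off neurons of $D\cap G_1$ as long as possible. If we reach $x$, we are done.

Otherwise we reach $y'=x\cup D'$ with $\emptyset\ne D'\subseteq G_1$. All weights within $G_1$ equal $\varepsilon$, so any $i\in D'$ satisfies $\varphi_i(x)+\varepsilon(|D'|-1)\ge0$. If $x$ is tight for $j\in G_1\setminus y'$, then (3.10) gives $\varphi_j(x)\ge\varphi_i(x)-\varepsilon/2$. Hence
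$$\varphi_j(y')=\varphi_j(x)+\varepsilon|D'|>0 .$$
This remains true as further neurons of $G_1$ are switched on. By proposition 3(c) we reach a state of size greater than $|x|+d_0>|y|$, and the induction is complete.

A fixed point leads only to itself, which proves (i). Random sequential updating is a finite Markov chain in which an absorbing state is accessible from every state, which proves (ii).

For (iv), raise the thresholds by $\gamma\tau/2$ and take $\delta=\gamma^2/1000$. The cue $y$ has $|y|=|x|$, so the activity term is $o(\tau)$. Over the choice of the cue, the mean of $v_j\cdot y$ is at most $(1+o(1))\tau$ for $j\notin x$, and at least $(1+0.8\gamma)\tau$ for $j\in x$. The mean square of $v_j$ is at most 6, both on $x$ and on its complement. By Bernstein's inequality, the sums over the removed and the added positions each deviate from their means by more than $\gamma\tau/8$ with probability $O(n^{-5/2})$. A union bound over $j$ proves (iv). □

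### 4.5. The pattern capacity: proof of theorem 2

Fix one neuron, and now let $\Omega$ consist of all the others. Then $m:=|\Pi^+|=(b+o(1))n/\ell$ with probability tending to one. If $\mathcal S\subseteq\mathcal F$, some half-space $H=\{x:w\cdot x\ge\Theta\}$ contains $\Pi^+$ and misses $\Pi^-$. We show that this contradicts (3.7).

Fix a small $\beta>0$ and put $t=\lfloor\beta/p\rfloor$. Consider disjoint sets $K_+,K_-$ whose union $K$ has size $t$. Let $T$ be the family of members of $\Pi^+$ that avoid $K_+$. For $i\notin K$, let $f_i$ be the fraction of $T$ containing $i$. Write $\mathrm{KL}$ for the relative entropy of Bernoulli laws. With probability tending to one, the following hold for all choices of $K_\pm$:

1. $|T|\ge(1-2\beta)m$.
2. If $|K_-|\ge t/2$, at least a fraction $\beta/4$ of $T$ meets $K_-$.
3. $\Lambda:=\sum_{i\notin K}\mathrm{KL}(f_i\|p)\le(1+\beta)n/(2|T|)$.

The first two are binomial estimates. For the third, condition on the coordinates in $K$. The variables $|T|\,\mathrm{KL}(f_i\|p)$ are then independent, and exceed $u$ with probability at most $2e^{-u}$. Since $|T|p\to\infty$, they converge in law to half a squared Gaussian, so their mean is $1/2+o(1)$. Bernstein's inequality now applies. Each of the three statements fails with probability at most $e^{-cn/\ell}$ for some $c>0$, and there are only $\exp[O(n\ell/k)]$ choices of $K_\pm$.

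We may also assume $f_i\le3p$, because w.o.p. no coordinate lies in more than $2mp$ members of $\Pi^+$. As $b>1/2$, we can choose $\beta$ so that $\Lambda\le(1-\beta)\ell$.

Now let $K$ hold the $t$ largest values of $|w_i|$, and let $\alpha$ be the least of them. Split $K$ into $K_+$, where $w_i\ge0$, and $K_-$, where $w_i<0$. Put $Z=\sum_{i\notin K}w_ix_i$, and let $Q$ be the product law with means $f_i$. Averaging $w\cdot x\ge\Theta$ over $T$ gives $\mathbb E_QZ\ge\Theta$. If $|K_-|\ge t/2$, it gives $\mathbb E_QZ\ge\Theta+\beta\alpha/4$.

The event $W=\{Z\ge\mathbb E_QZ-\beta\alpha/4\}$ has $Q$-probability at least some $c(\beta)>0$. If $Z$ has standard deviation at most $\beta\alpha/8$, this follows from Chebyshev's inequality. Otherwise, since the summands are bounded by $\alpha$, the fourth central moment of $Z$ is at most a constant times the squared variance. This bounds $Q[Z\ge\mathbb E_QZ]$ from below.

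The log-likelihood ratio of $Q$ to the Bernoulli($p$) law has $Q$-mean $\Lambda$. Its variance is $O(\sum_i(f_i-p)^2/p)=O(\Lambda)$, because $f_i\le3p$. Chebyshev's inequality and a change of measure give
$$\Pr[X\in W]\ge\tfrac12c(\beta)\exp[-\Lambda-\ell^{2/3}]\ge n^{-1+\beta-o(1)}.$$

If $|K_-|\ge t/2$, every pattern in $W$ that avoids $K$ lies in $H$. Otherwise $|K_+|>t/2$, and every pattern in $W$ that meets $K_+$ and avoids $K_-$ lies in $H$. The relevant condition on $K$ is independent of $W$ and has probability bounded away from zero. Thus $\Pr[X\in H]\ge n^{-1+\beta-o(1)}$, contradicting (3.7). □

## 5. Discussion

### 5.1. Pattern capacity results

The value of $P^*$ agrees with Gardner's replica calculation [2], in which $p\to0$ after $n\to\infty$. Her formula for unbiased patterns was proved in [7]. Rigorous work on sparse Hebbian networks, such as [8, 9], concerns mainly the stability and retrieval of stored patterns. Barnfield *et al* [10] proved a sharp threshold with the same constant $1/2$ for linear hetero-association of Gaussian vectors. They repair a Hebbian matrix on a few exceptional patterns, and proposition 6 follows the same principle. The capacity theorems in these papers do not exclude spurious fixed points.

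Two features of our model are needed for a finite pattern capacity. With self-couplings, the identity matrix fixes every state. With activity exactly $k$, the choice $c_{ij}=-1$ for $i\ne j$ and $\Theta_j=1-k$ fixes every admissible pattern. We therefore follow [2] in using independent bits, whereas [1] works mainly with fixed activity.

### 5.2. Information capacity results

The value (2.1) is twice the information capacity $1/(4\ln2)$ obtained for the Hebb rule in [1], where it is identified with the bound for local learning of [11]. We know of no earlier construction in this model that excludes spurious states at a higher load. There is no conflict with [11], because our rule is not local. For fewer than $n$ dense patterns, the related question of unwanted sign vectors in their linear span is treated in [12, 13]. The use of asymmetric weights to separate recall from confusion goes back to Parisi [14].

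Several ingredients of the proof are borrowed. Linear programming was proposed as a learning rule in [15]. The identity between the number of essential constraints and the violation probability is the sampling lemma of geometric and scenario optimization [16, 17]. A related linear program, for a perceptron with Gaussian inputs and large negative margin, is analysed in [18]. Proposition 7 combines an entropy argument with Finner's inequality [19], in the manner of tail bounds for read-$k$ families [20]. Its hypothesis resembles the low-revealment condition of [21]. The new steps are to use violations to reject unknown states, and to control them for every state simultaneously.

The result has limits. We give no bound on the convergence time in (ii), and the final state need not be the nearest memory state. Correction of a constant fraction of errors is proved only for random errors and raised thresholds; the original thresholds can then be used to verify the output. The exponent 60 has not been optimized, and the proof covers neither $k$ of order $\ln n$ nor constant $p$. We do not know whether (2.1) holds for symmetric weights, or when the margins of all neurons must be of order $\tau$.

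## Appendix 1

We prove here the three estimates used in sections 3 and 4.

**Proposition 5.** *Let $w\in\mathbb R^\Omega$ have sum zero, entries bounded by $\ell$ and mean square $\nu^2\in[1,2]$. Let $z$ be a uniformly random rearrangement of a vector in $\{0,1,2\}^\Omega$ with at most $4k$ non-zero entries and Euclidean norm at least $\ell^5$. Uniformly for $-1\le t\le3\sqrt\ell$,*
$$\Pr[w\cdot z\ge t\nu\|z\|]=(1+o(1))\Psi(t).$$

*Proof.* We use Cramér's theorem for bounded summands [22]. If independent centred variables have total variance $s^2$ and are bounded by $\lambda s$, their sum is at least $ts$ with probability $(1+o(1))\Psi(t)$, provided $\lambda(1+|t|)^3\to0$.

Draw the positions of the non-zero entries independently. The theorem then applies with $\lambda=2\ell^{-4}$. Given that two specified positions coincide, it applies to the other summands, with a threshold changed by at most $4\ell$. So the probability that the event occurs together with a coincidence is $O(k^2/N)\Psi(t)$. Conditioning on distinct positions proves the claim. □

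**Proposition 6.** *W.o.p. the neuron does not fail and $\theta\le(1+o(1))\tau$.*

*Proof.* Since $|\omega\cdot v|=o(1)$, it suffices to find w.o.p. a feasible point with $\theta=(1+2\beta)\tau$, for each fixed $\beta\in(0,\gamma^2/2)$. Call $x\in\Pi^-$ *bad* if $a\cdot x>(1+\beta)\tau$. Call $x\in\Pi^+$ *bad* if $a\cdot x<(1+2\gamma)\tau$.

(i) *There are few bad patterns.* Given $a$, the number of bad members of $\Pi^-$ is Poisson. By proposition 5 its mean is w.o.p. at most $n^{1-2\beta}$.

For $\Pi^+$, condition on $|\Pi^+|=(1+o(1))Mp$. For $|\lambda|\le\ell^2/\sqrt k$ we have

$$\mathbb Ee^{\lambda a_i^\circ}\le e^{(1+o(1))\lambda^2/2}, \tag{A.1}$$

also when some patterns are omitted from $h$. Condition further on $t=\lceil\ell\rceil$ members of $\Pi^+$ with sizes $(1+o(1))k$ and pairwise overlaps at most $\ell$. Their sum $z$ has $\|z\|^2=(1+o(1))kt$. Their own contribution to $a^\circ\cdot z$ is
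$$\rho\,\frac{\|z\|^2-pt\sum z_i}{\sqrt{Mp^2}}\ge(1+4\gamma-o(1))\,t\tau .$$
If all of them are bad, then, on the w.o.p. event of section 3.2, the rest of $a^\circ\cdot z$ is below $-\gamma t\tau$. By (A.1) this has probability at most $n^{-(\gamma^2-o(1))t}$. Markov's inequality for the number of such $t$-tuples shows that w.o.p. at most $n^{1-\beta}$ members of $\Pi^+$ are bad.

In total there are w.o.p. $t_0\le2n^{1-\beta}$ bad patterns. The bound (A.1) also gives $|a\cdot x|\le2\ell\sqrt k$ for all $x\in\Pi$, w.o.p.

(ii) *Small families are nearly disjoint.* W.o.p. every family of $t\le4n^{1-\beta}$ members of $\Pi$ satisfies

$$\sum|x|-\Big|\bigcup x\Big|\le\ell t. \tag{A.2}$$

To see this, condition on $|\Pi|\le n^2$ and on the sizes, all at most $2k$. Expose the elements of the $t$ patterns one at a time. Each falls into the previous union with probability at most $n^{-\beta/2}$. So (A.2) fails with probability at most $(2ekn^{-\beta/2})^{\ell t}$. There are at most $n^{2t}$ families, and the sum over $t$ is negligible.

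(iii) *Repair.* Start with the family of bad patterns. As long as another member of $\Pi$ meets the union of the family in more than $3\ell$ elements, add it. After $t_0$ additions (A.2) would fail, so the final family has at most $4n^{1-\beta}$ members.

By (A.2), each subfamily has a member that shares at most $2\ell$ elements with the others. We can therefore order the family so that each member has at most $2\ell$ elements in the union of its predecessors. On the remaining elements of a member, put $u_i=8\ell/\sqrt k$ if it belongs to $\Pi^+$, and $u_i=-8\ell/\sqrt k$ if it belongs to $\Pi^-$. Put $u_i=0$ outside the union of the family.

For members of the family, $u\cdot x$ has the desired sign and modulus at least $4\ell\sqrt k$. For the other members of $\Pi$, $|u\cdot x|\le24\ell^2/\sqrt k=o(1)$. Finally, project $u$ onto the orthogonal complement of $a$ and the constant vector. As $u$ has at most $8kn^{1-\beta}$ non-zero entries, this changes each coordinate by at most $n^{-\beta+o(1)}$. Then $v=a+u$ and $\theta=(1+2\beta)\tau$ satisfy (3.3)–(3.5). □

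The last proposition concerns a test that rarely inspects any given pattern. For all but a very small set of samples, such a test succeeds at nearly its average rate or better.

**Proposition 7.** *Let $\Pi$ be a Poisson family of patterns. Put each member independently into $\Pi^+$ with probability $p$, and into $\Pi^-$ otherwise. Let $\xi$ be independent auxiliary randomness. Suppose that an event $\mathcal A$ and a set $\mathcal R$ of regular patterns are determined by $(\xi,\Pi^+)$, and that $E\subseteq\mathcal A$ is determined by $(\xi,\Pi^+,\Pi^-\cap\mathcal R)$. Suppose that, for a constant $c\in(0,1/4)$,*
$$q:=\Pr[E]\ge n^{-1+4c},\qquad\Pr[\mathcal A]\le qn^{c/2},\qquad\Pr[x\in\mathcal R]\le qn^{-c}\ \text{ for all }x .$$
*Then $\Pr[E\mid\Pi]\ge(1-n^{-c/4})q$, except with probability at most $e^{-k^2}$.*

*Proof.* Let $\mathcal B$ be the exceptional event, and suppose that $\Pr[\mathcal B]>e^{-k^2}$. Put
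$$t=\lfloor n^{1-2c}\rfloor,\qquad \mu=tq,\qquad D=\lceil6\mu n^{-c}\rceil\ge n^c .$$

Independently give each member of $\Pi$ one of $t$ colours, each with probability $p$, or no colour. Make $t$ copies of the test. Copy $i$ uses colour class $i$ as $\Pi^+$, all other members as $\Pi^-$, and its own $\xi_i$. Let $Y$ count the copies in which $E$ occurs. Then $\mathbb E[Y\mid\Pi]=t\Pr[E\mid\Pi]$, so

$$\mathbb E[Y\mid\mathcal B]<(1-n^{-c/4})\mu. \tag{A.3}$$

Let $\mathcal G$ be the list of the pairs (colour class $i$, $\xi_i$). These pairs are independent. Call $\mathcal G$ *sparse* if at most $6\mu n^{c/2}$ of the events $\mathcal A_i$ occur and no pattern lies in more than $D$ of the sets $\mathcal R_i$. By Chernoff's bound, this fails with probability at most $(n^{2k}+1)2^{-n^c}$. Put $U=\mathbb E[Y\mid\mathcal G]$ if $\mathcal G$ is sparse, and $U=0$ otherwise. Then $0\le U\le6\mu n^{c/2}$ and $\mathbb EU\ge\mu-1$.

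(i) *Conditioning on $\mathcal B$ hardly changes $\mathcal G$.* With $r=\lfloor1/(tp)\rfloor=n^{2c-o(1)}$, we may extend the colouring to $rt$ colours and obtain $r$ independent copies of $\mathcal G$. Given $\mathcal B$, they still have a common law. Their joint relative entropy with respect to the unconditioned law is at most $k^2$. Relative entropy with respect to a product law is superadditive, so that of one copy is at most $k^2/r$. Pinsker's inequality gives

$$\mathbb E[U\mid\mathcal B]\ge\mu-1-6\mu n^{c/2}k/\sqrt r\ge(1-n^{-c/2+o(1)})\mu. \tag{A.4}$$

(ii) *$Y$ cannot fall far below $U$.* Finner's inequality [19] states that $\mathbb E\prod f_i^{1/D}\le\prod(\mathbb Ef_i)^{1/D}$ for non-negative functions of independent variables, if each variable enters at most $D$ of the functions. Given a sparse $\mathcal G$, apply it to $f_i=\exp(-\lambda1_{E_i})$. The independent variables are the multiplicities of the patterns in the uncoloured part of $\Pi$. For $\lambda>0$ we obtain
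$$\mathbb E\exp\Big[\frac{(1-e^{-\lambda})U-\lambda Y}{D}\Big]\le1 ,$$
where non-sparse $\mathcal G$ are covered because then $U=0$. Jensen's inequality on $\mathcal B$ yields
$$\mathbb E[Y\mid\mathcal B]\ge(1-\lambda)\,\mathbb E[U\mid\mathcal B]-Dk^2/\lambda .$$
With $\lambda=n^{-c/2}$ and (A.4), the right side is at least $(1-n^{-c/2+o(1)})\mu$. This contradicts (A.3). □
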